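\documentclass[aps,pre,onecolumn,notitlepage,10pt]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\row}{\operatorname{row}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{All-or-nothing recovery of stochastic Koopman spectra from many noisy sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

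\begin{abstract}
Subspace dynamic mode decomposition (DMD) estimates eigenvalues of the stochastic Koopman operator without knowing the covariance of the observation noise, but its guarantee requires a fixed number of sensors. We ask which eigenvalues remain recoverable when the number of sensors $n$ is proportional to the number of snapshots $m$. The answer is not given mode by mode. The modes fall into blocks, typically a single one, and each block has a strength $\varrho$, the spectral radius of an explicit map built from its autocorrelations. If $\lim m/n>1+1/\varrho$, a polynomial-time algorithm, {\em row-space DMD}, consistently estimates every eigenvalue of the block, however weak or strongly damped its mode is. This holds for nonlinear ergodic dynamics. If $\lim m/n<1+1/\varrho$ and the system is Gaussian with a nondegenerate spectral density, then no estimator of any nonzero eigenvalue of the block is consistent uniformly over the mode shapes and the noise covariance.
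\end{abstract}

\maketitle

\section{Introduction}

Dynamic mode decomposition (DMD) \cite{Rowley,Schmid} turns a sequence of snapshots into frequencies and decay rates, which under suitable conditions describe eigenvalues of the Koopman operator. For a system driven by process noise, the relevant object is the stochastic Koopman operator \cite{Mezic}, whose eigenvalues record effects such as phase diffusion \cite{Bagheri}.

Observation noise biases DMD. Total-least-squares variants \cite{Dawson,Hemati} address this for deterministic dynamics, and the {\em subspace DMD} of Takeishi, Kawahara, and Yairi \cite{TKY} handles both kinds of noise; see also \cite{Wanner}. Its attraction is that it never needs the covariance of the observation noise. It relies on that noise being uncorrelated in time.

The guarantee for subspace DMD concerns a fixed number $n$ of sensors and a number $m\to\infty$ of snapshots. The method is also tested in \cite{TKY} on high-dimensional low-rank data, but the proof does not reach that regime. Indeed, for $m\le2n$ the projection of the future onto the past is generically the identity. It is natural to ask {\em how many snapshots per sensor it costs not to know the noise covariance, and which eigenvalues are lost first}. Principal component analysis \cite{BBP} suggests that each mode has its own threshold, so that weak or strongly damped modes drop out one at a time.

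Neighboring questions have been studied with $n$ proportional to $m$. Li, Wang, and Yao \cite{LWY} and Tieplova and Loubaton \cite{TL} located the outliers of lagged autocovariances and of past--future canonical correlations in order to estimate the number of latent variables. Zhang and Mondelli \cite{ZM} found the weak-recovery threshold of a rank-one signal in noise with known correlations. For system identification with inputs and isotropic noise, Zhang, Talebi, and Li \cite{ZTL} showed that the optimal error for the whole model, including the observation matrix, is of order $\sqrt{n/m}$ up to logarithms. These results do not say when the eigenvalues themselves can be estimated with vanishing error.

In this paper, we answer the question and find that the mode-by-mode picture is wrong. We split the modes into blocks and assign a strength $\varrho$ to each. Above $1+1/\varrho$ snapshots per sensor, all eigenvalues of a block are recovered (Theorem~\ref{thm:up} and Corollary~\ref{cor:up}). Below that ratio, for Gaussian systems, no nonzero eigenvalue of the block can be recovered by any method (Theorem~\ref{thm:low}). Thus one strong mode reveals every mode coupled to it.

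Section~\ref{sec:back} sets up the model. Section~\ref{sec:main} contains the algorithm and the two theorems, and Section~\ref{sec:ex} evaluates the threshold in examples. Section~\ref{sec:disc} describes related methods and limitations, and Section~\ref{sec:conc} concludes.

\section{Background}\label{sec:back}

All limits are taken as $m\to\infty$, and ``w.h.p.'' means with probability tending to one. We write $o_P(1)$ and $O_P(1)$ for quantities whose norms tend to zero or are bounded in probability. The letter $A$ denotes constants independent of $m$. Gaussian variables are centered and circular complex unless stated otherwise, and spaces of matrices carry the Frobenius inner product.

\subsection{Noisy observables of a random dynamical system}

Consider a system $x_{t+1}=f(x_t,\omega_t)$ with i.i.d.\ noise $\omega_t$. Let the components of $g=(g_1,\dots,g_r)^{\mathsf T}$ span an invariant subspace of the stochastic Koopman operator, so that $\E\,g(f(x,\omega))=Kg(x)$ for a matrix $K$. Then $g(x_{t+1})=Kg(x_t)+e_t$ with martingale differences $e_t$. Let $z_t=g(x_t)+w_t$, where $w_t$ is white observation noise, and put
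\[
\Gamma_k=\E[z_{t+k}z_t^*].
\]
In the stationary case, Lemma~2 of \cite{TKY} gives $\Gamma_k=K^{k-1}(KG+R)$ for $k\ge1$, where $G=\E[gg^*]$ and $R=\E[e_tw_t^*]$. The main theorem there assumes that $KG+R$ is invertible. We choose the basis so that $\Gamma_0=I$, and retain only the following properties.

\begin{assumption}\label{as:z}
The process $z_t\in\C^r$ is stationary and ergodic, $\Gamma_0=I$, the matrix $\Gamma_1$ is invertible, and $\Gamma_k=K^{k-1}\Gamma_1$ for $k\ge1$.
\end{assumption}

We have $\Gamma_{-k}=\Gamma_k^*$ and $K=\Gamma_2\Gamma_1^{-1}$. Since $\Gamma_1^{-1}$ is a polynomial in $\Gamma_1$, a subspace invariant under $\Gamma_{\pm1}$ and $\Gamma_{\pm2}$ is invariant under $K$ and under every $\Gamma_k$.

\subsection{Many sensors with unknown noise covariance}

Let $Z=[z_0\ \cdots\ z_{m-1}]$. We keep the law of $z$ fixed and let the number of sensors grow.

\begin{assumption}\label{as:y}
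The data matrix is
\begin{equation}\label{eq:model}
Y=M\begin{bmatrix}Z\\E\end{bmatrix}\in\C^{n\times m},
\end{equation}
where $E$ has i.i.d.\ standard Gaussian entries and is independent of $Z$. The matrix $M$ is invertible, unknown, and may depend on $m$. Moreover, $n/m\to c\in(0,1)$.
\end{assumption}

Both assumptions are in force throughout, and we put
\[
\kappa=c/(1-c).
\]
The main instance is a sensor array $y_t=Cg(x_t)+\eta_t$, where the $\eta_t$ are i.i.d.\ Gaussian with covariance $Q>0$ and independent of the state. Fix the signal-to-noise matrix $\Theta=C^*Q^{-1}C>0$. Whitening and rotating $y_t$ separates $g(x_t)+w_t$, where $w_t$ has covariance $\Theta^{-1}$, from $n-r$ channels of pure noise. Letting $M$ be arbitrary is the same as letting $(C,Q)$ be arbitrary with the given $\Theta$.

\subsection{Blocks and their strengths}

The family $\{\Gamma_k\}$ is closed under adjoints. Hence $\C^r$ is an orthogonal sum of minimal common invariant subspaces. We fix such a decomposition and call its summands {\em blocks}. After a unitary change of basis, $\Gamma_k=\bigoplus_j\Gamma_k^{(j)}$ and $K=\bigoplus_jK^{(j)}$, where block $j$ has dimension $r_j$. A generic pair of matrices has no nontrivial common invariant subspace, so a single block is the typical case.

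The {\em strength} $\varrho_j$ of block $j$ is the spectral radius of the map
\begin{equation}\label{eq:Phi}
\Phi_j(X)=\sum_{k\ne0}\Gamma_k^{(j)*}X\,\Gamma_k^{(j)},\qquad X\in\C^{r_j\times r_j}.
\end{equation}
We set $\varrho_j=\infty$ if $\sum_k\|\Gamma_k^{(j)}\|_F^2=\infty$. Let $\Phi_{j,p}$ be the sum over $0<|k|\le p$, and let $\varrho_{j,p}$ be its spectral radius. These maps are self-adjoint, and $\varrho_{j,p}\to\varrho_j$ as $p\to\infty$. In the infinite case this follows from $\varrho_{j,p}\ge\tr\Phi_{j,p}(I)/r_j$. Note that
\[
\varrho_j>\kappa\quad\Longleftrightarrow\quad\lim m/n>1+1/\varrho_j .
\]

\section{Stochastic Koopman analysis with many noisy sensors}\label{sec:main}

Our plan is to compress the $n$ sensors to a bounded number of channels in such a way that the compression error, although not small, is again uncorrelated in time. Lagged covariances then remove it, as in subspace DMD. The lemmas are proved in the Appendix.

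\subsection{Filters}

Let $P$ be the $m\times m$ orthogonal projection onto the row space of $Y$, acting on the right. It does not depend on $M$. Define its centered version
\[
\Pi=\frac{mP-nI}{m-n}.
\]
Let $S$ be the cyclic shift, so that column $t$ of $VS$ is column $t+1$ of $V$. With $\bar Z=Z/\sqrt m$, the ergodic theorem gives $\bar ZS^k\bar Z^*=\Gamma_k+o_P(1)$.

A {\em filter} is a family $B=(B_k)_{0<|k|\le p}$ of $d\times d$ matrices with $\sum_kB_k^*B_k=I$. It has no term at lag zero. The filters form a compact set $\mathbb B_{d,p}$. Each defines two linear maps,
\[
\cT_B(V)=\sum_kB_k^*VS^k\Pi\quad(V\in\C^{d\times m}),\qquad
\Phi_B(X)=\sum_kB_k^*X\Gamma_k\quad(X\in\C^{d\times r}).
\]
The first is computable from the data. The second acts separately on the columns belonging to each block, and $\beta_j(B)$ denotes its spectral radius on block $j$.

\begin{lemma}\label{lem:filter}
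For $B\in\mathbb B_{d,p}$ we have $\beta_j(B)^2\le\varrho_{j,p}\le\varrho_j$. If $d\ge r_j$ and $p\ge2$, some $B\in\mathbb B_{d,p}$ has $\beta_j(B)^2=\varrho_{j,p}$.
\end{lemma}

\subsection{Statistics of the centered projection}

Let $P_0$ be the projection onto the row space of $E$. Put $\Pi_0=(mP_0-nI)/(m-n)$ and $\cN_B(V)=\sum_kB_k^*VS^k\Pi_0$.

\begin{lemma}\label{lem:noise}
(a) Let $a,b$ be $O_P(1)$ row vectors, jointly independent of $E$. For fixed $\ell\ge1$ and nonzero $k_1,\dots,k_{\ell-1}$,
\[
a\,\Pi_0S^{k_1}\Pi_0\cdots S^{k_{\ell-1}}\Pi_0\,b^*=o_P(1).
\]
(b) For every $\theta_0>\sqrt\kappa$ there is $A$ such that, w.h.p., $\|\cN_B^\ell\|\le A\theta_0^\ell$ for all $\ell\ge0$.
\end{lemma}

A {\em noise word} is a product $\mathsf w=S^{k_0}\Pi_0S^{k_1}\Pi_0\cdots S^{k_\ell}\Pi_0$ with $\ell\ge0$, $k_0$ arbitrary, and $k_1,\dots,k_\ell\neq0$. Let $V$ be a random matrix with $m$ columns and a fixed number of rows. We call $V$ a {\em copy of $z$ with loading $X$}, where $X=O_P(1)$, if the following holds. For every $\epsilon>0$ there are finitely many noise words, with exponents independent of $m$, and matrices $X_{\mathsf w}=O_P(1)$ such that
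\[
\Bigl\|V-X\bar Z-\sum_{\mathsf w}X_{\mathsf w}\bar Z\mathsf w\Bigr\|\le\epsilon\quad\text{w.h.p.}
\]

\begin{lemma}\label{lem:copy}
Let $V,V'$ be copies with loadings $X,X'$, and let $k\ne0$. Then
\[
V\bar Z^*=X+o_P(1),\qquad VS^kV'^*=X\Gamma_kX'^*+o_P(1).
\]
Moreover, $VS^k\Pi_0$ is a copy with loading $0$, and $VS^k\Pi$ is a copy with loading $X\Gamma_k$.
\end{lemma}

The last assertion is the source of the all-or-nothing behavior. A shift followed by $\Pi$ multiplies the loading by the unknown matrix $\Gamma_k$, so one nonzero loading generates a whole block. The next lemma supplies the first copy.

\begin{lemma}\label{lem:out}
Suppose that $\theta>\sqrt\kappa$ is not the modulus of an eigenvalue of $\Phi_B$. Let $\cE_B$ and $\cX_B$ be the spectral subspaces of $\cT_B$ and $\Phi_B$ for the eigenvalues of modulus greater than $\theta$. Then $\dim\cE_B=\dim\cX_B$ w.h.p. Any orthonormal basis of $\cE_B$ consists of copies of $z$. W.h.p., their loadings form a basis of $\cX_B$ whose Gram matrix lies between $A^{-1}I$ and $AI$.
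\end{lemma}

\subsection{Row-space DMD}

Fix a finite set $\mathcal B$ of filters and a radius $\theta$. For each $B\in\mathcal B$, let $V$ run through an orthonormal basis of $\cE_B$. Stack vertically all the matrices
\begin{equation}\label{eq:stack}
VS^{k_1}\Pi\cdots S^{k_\ell}\Pi,\qquad 0\le\ell<r,\quad k_i\in\{\pm1,\pm2\},
\end{equation}
into one matrix $\tilde Y$, and put $H_k=\tilde YS^k\tilde Y^*$.

\begin{theorem}\label{thm:up}
Suppose that $\theta>\sqrt\kappa$ is not the modulus of an eigenvalue of any $\Phi_B$ with $B\in\mathcal B$. Let
\[
J=\{j:\beta_j(B)>\theta\text{ for some }B\in\mathcal B\},\qquad q=\sum_{j\in J}r_j .
\]
Then $q$ singular values of $H_1$ exceed a positive constant w.h.p., and the others are $o_P(1)$. If $U_q\Sigma_qV_q^*$ is the rank-$q$ truncated singular value decomposition (SVD) of $H_1$, the eigenvalues of
\[
\tilde K=U_q^*H_2V_q\Sigma_q^{-1}
\]
converge in probability, with multiplicities, to those of $\bigoplus_{j\in J}K^{(j)}$. The convergence is uniform in $M$.
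\end{theorem}

\begin{proof}
The construction uses only $P$, so $M$ plays no role. If $J$ is empty, then $\tilde Y$ is empty w.h.p.\ by Lemma~\ref{lem:out}. Assume that it is not.

Fix a basis of each $\cX_B$. Let $\tilde X_0$ be the stack of the matrices $X\Gamma_{k_1}\cdots\Gamma_{k_\ell}$, with $X$ in these bases and the indices as in Eq.~\eqref{eq:stack}. By Lemmas~\ref{lem:copy} and~\ref{lem:out}, $\tilde Y$ is a copy of $z$ whose loading $\tilde X$ is $\tilde X_0$ multiplied on the left by a matrix that is w.h.p.\ bounded with bounded inverse.

We identify the row space of $\tilde X_0$. Right multiplication by the projection onto a block commutes with $\Phi_B$ and therefore preserves $\cX_B$. Hence the rows of the elements of the spaces $\cX_B$ span a direct sum of subspaces of the blocks. The summand in block $j$ is nonzero exactly when $j\in J$. Each multiplication by $\Gamma_{\pm1},\Gamma_{\pm2}$ enlarges this span until it is invariant, which takes at most $r-1$ steps. By minimality of the blocks, the row space of $\tilde X_0$ is the sum of the blocks in $J$.

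Delete the other blocks from the notation. Then $\tilde X$ has $q$ columns, its singular values lie in $[A^{-1},A]$ w.h.p., and Lemma~\ref{lem:copy} gives
\[
H_1=\tilde X\Gamma_1\tilde X^*+o_P(1),\qquad H_2=\tilde XK\Gamma_1\tilde X^*+o_P(1).
\]
Since $\Gamma_1$ is invertible, the claim on singular values follows.

Without the error terms we would have $H_2=\tilde XK\tilde X^\dagger H_1$, and hence $\tilde K=(U_q^*\tilde X)K(U_q^*\tilde X)^{-1}$. The error-free pairs $(H_1,H_2)$ range over a compact set. Near this set the $q$th singular value of $H_1$ is separated from the remaining ones and from zero. The characteristic polynomial of $\tilde K$ is therefore uniformly continuous there, and it converges in probability to that of $K$.
\end{proof}

\begin{corollary}\label{cor:up}
We always have $J\subset\{j:\varrho_j>\kappa\}$. Equality holds if $d\ge r$, $p$ is large enough, $\theta$ is close enough to $\sqrt\kappa$, and $\mathcal B$ is a fine enough net of $\mathbb B_{d,p}$.
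\end{corollary}

\begin{proof}
The inclusion follows from Lemma~\ref{lem:filter}. For equality, choose $p\ge2$ and $\theta$ so that $\kappa<\theta^2<\varrho_{j,p}$ whenever $\varrho_j>\kappa$. Then use Lemma~\ref{lem:filter} and the continuity of $\beta_j$.
\end{proof}

Theorem~\ref{thm:up} yields the following procedure.

\begin{algorithm}[Row-space DMD]\label{alg}\leavevmode
\begin{enumerate}
\item Form $\Pi$ from the projection onto the row space of $Y$.
\item For each $B\in\mathcal B$, find an orthonormal basis of $\cE_B$ from an ordered Schur decomposition of $\cT_B$.
\item Build $\tilde Y$ by Eq.~\eqref{eq:stack}, and form $H_1$ and $H_2$.
\item Truncate the SVD of $H_1$ at a sufficiently small fixed level, or at rank $q$ if $q$ is known.
\item Output the eigenvalues of $\tilde K$.
\end{enumerate}
\end{algorithm}

\begin{remark}
An upper bound on $r$ suffices in Eq.~\eqref{eq:stack}. Only finitely many values of $\theta$ are excluded, and a random choice avoids them. The net is large when $p$ or $d$ is large, but it does not depend on $m$ or $n$, so the cost is polynomial in $m$. Theorem~\ref{thm:up} itself needs only one filter that produces an outlier for the block.
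\end{remark}

\subsection{Impossibility below the threshold}

We now consider a block $j$ with $\varrho_j<\kappa$. Then $(K^{(j)})^k\to0$, so $\Gamma_k^{(j)}$ decays exponentially and the spectral density $F(\nu)=\sum_k\Gamma_k^{(j)}e^{-ik\nu}$ is smooth. We write $\int$ for the average over $\nu\in[0,2\pi]$.

\begin{assumption}\label{as:g}
The process $z$ is Gaussian, $\varrho_j<\kappa$, and $F(\nu)$ is positive definite for every $\nu$.
\end{assumption}

Positivity is automatic when $w_t$ has a nonsingular covariance and is independent of the dynamics.

A sequence of laws $\mu_m$ is {\em contiguous} to $\mu_m'$ if $\mu_m'(\mathcal A_m)\to0$ implies $\mu_m(\mathcal A_m)\to0$. This relation is transitive and is preserved by Markov kernels. It holds if the Kullback--Leibler divergence $\mathrm{KL}(\mu_m\|\mu_m')$ is bounded.

In the next two lemmas, $z$ is a single block satisfying Assumption~\ref{as:g}, and we drop the index $j$. For an $r\times r$ matrix $\Omega$, let
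\[
\cJ(\Omega)=\sum_{k\ge1}\frac{\tr(\Omega\Omega^*)^k}{k}.
\]
This equals $-\log\det(I-\Omega\Omega^*)$ if $\|\Omega\|<1$, and it is infinite otherwise.

\begin{lemma}\label{lem:sdpi}
For a bounded matrix function $\phi(\nu)$, let $\Psi(\phi)=\int F^{1/2}\phi F^{1/2}$. Then $\cJ(\Psi(\phi))\le(1+\varrho)\int\cJ(\phi)$.
\end{lemma}

\begin{lemma}\label{lem:row}
The law of the row space of $Y$ is contiguous to the uniform law on $n$-planes in $\C^m$.
\end{lemma}

An estimator may use more than the row space, as subspace DMD does. To cover all estimators, we must choose $M$ so that the rest of the data is uninformative. Recall that a standard Gaussian $n\times m$ matrix factors as $TV$, where $V$ is a uniform orthonormal frame and $T$ is an independent lower triangular matrix. The entries of $T$ are independent, $T_{ii}^2\sim\mathrm{Gamma}(m-i+1)$, and the entries below the diagonal are standard Gaussian.

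\begin{lemma}\label{lem:flat}
Let $u\in\C^{r\times n}$ be independent of $T$, with independent Gaussian columns $u_i$ of covariance $v_iI$, where
\[
v_i=\frac{m-n}{(m-i)(m-i+1)}.
\]
Then the law of $uT$ is contiguous to that of a standard Gaussian $r\times n$ matrix.
\end{lemma}

Let $z^\alpha$ be obtained by multiplying block $j$ of $z_t$ by $e^{i\alpha t}$. It satisfies the same assumptions with the same strengths, and $K^{(j)}$ becomes $e^{i\alpha}K^{(j)}$.

\begin{theorem}\label{thm:low}
Under Assumption~\ref{as:g}, there is a distribution of $M$ for each $m$, with $M$ independent of $(Z,E)$, for which the following hold.

(a) The law of $Y$ is contiguous to the law of a matrix of the form \eqref{eq:model}, with a random mixing matrix, in which block $j$ is replaced by white Gaussian noise.

(b) Let $\lambda\neq0$ be an eigenvalue of $K^{(j)}$, and generate $Y$ from $z^\alpha$ with $\alpha$ independent and uniform on $[0,2\pi]$. For every estimator $\hat\Lambda(Y)$ consisting of at most $r$ points and every sequence $\epsilon_m\to0$,
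\[
\Pr\bigl[\operatorname{dist}(e^{i\alpha}\lambda,\hat\Lambda)\le\epsilon_m\bigr]\to0 .
\]
In particular, no estimator of $e^{i\alpha}\lambda$ is consistent for every $\alpha$, uniformly in $M$.
\end{theorem}

\begin{proof}
The blocks of a Gaussian process are independent. We let $M$ display the other blocks on separate sensors, which reduces both claims to the case of a single block. Let $\psi$ be the density of $\row Z$ with respect to the uniform law on $r$-planes. We take
\[
M=L\,U^*\operatorname{diag}(N/\sqrt m,\,I_{n-r}),
\]
where $N$, $U$, and $L$ are independent and are chosen in the next three steps.

{\em Step 1: hiding the Gram matrix of $Z$.} Let $N\in\C^{r\times r}$ have density proportional to $|\det N|^{2(m-r)}e^{-\|N\|_F^2}$. This law is unitarily invariant on both sides, and $N$ times an independent uniform $r\times m$ frame is standard Gaussian. Hence $\tilde Z=N(ZZ^*)^{-1/2}Z$ has density $\psi(\row\tilde Z)$ with respect to the standard Gaussian law.

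The matrix $NZ/\sqrt m$ is obtained from $\tilde Z$ by replacing $N$ with $N\hat G^{1/2}$, where $\hat G=ZZ^*/m=I+O_P(m^{-1/2})$. Given $Z$, the divergence of the law of $N\hat G^{1/2}$ from that of $N$ is
\[
m(\tr\hat G-r-\log\det\hat G)=O_P(1).
\]
Restricting to events on which it is bounded shows that the law of $NZ/\sqrt m$ is contiguous to that of $\tilde Z$.

{\em Step 2: hiding the frame.} Take $u$ as in Lemma~\ref{lem:flat}, and let $U$ be a unitary function of $u$ whose first $r$ rows are $(uu^*)^{-1/2}u$. By Gram--Schmidt, write
\[
U^*\begin{bmatrix}\tilde Z\\E\end{bmatrix}=TV .
\]
By Step 1, the law of $Y$ is contiguous to that of $LTV$.

If $\psi$ were constant, then $u,T,V$ would be independent with the laws described above. In general, their joint law has density $\psi(\row(uTV))$ with respect to that product law. For fixed $u$ and $T$, this density integrates to one over $V$. Thus $(u,T)$ keeps its law, and $V$ is drawn from the kernel $\psi(\row(xV))\,dV$ at $x=uT$.

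By Lemma~\ref{lem:flat}, the law of $V$ is contiguous to the one obtained with a standard Gaussian $x$. The density of the latter is the average of $\psi$ over the $r$-planes in $\row V$. This average is also the density of $\row Y$. So the latter law is that of a uniform frame of a subspace distributed as $\row Y$. By Lemma~\ref{lem:row}, the law of $V$ is contiguous to that of a uniform frame $V_0$.

{\em Step 3: hiding the triangular factor.} The lower triangular matrices with positive diagonal form a solvable, hence amenable, group. By Reiter's property \cite{Greenleaf}, for every compact subset there is a random element $L$ such that the laws of $LT$ and $L$ are within $1/m$ in total variation for all $T$ in the subset. Choose a subset that contains $T$ with probability at least $1-1/m$. Then $LTV$ is within $2/m$ of $LV$ in total variation, and the law of $LV$ is contiguous to that of $LV_0$. In the same way, $LV_0$ is within $2/m$ of $Y_0$, the product of $L$ and an independent standard Gaussian matrix. This proves (a).

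For (b), let $D_\alpha=\operatorname{diag}(e^{i\alpha t})_{0\le t<m}$. The data generated from $z^\alpha$ have the law of $YD_\alpha$, with $Y$ as in (a). The law of $(\alpha,YD_\alpha)$ is contiguous to that of $(\alpha,Y_0D_\alpha)$. In the latter pair the data are independent of $\alpha$, so the event in (b) has probability $O(r\epsilon_m/|\lambda|)\to0$. Finally, uniform consistency would make the distance tend to zero in probability under the mixture. The probability in (b) would then tend to one for some $\epsilon_m\to0$.
\end{proof}

\begin{remark}
The two theorems concern the same task. Passing to $z^\alpha$ amounts to an isometry of $\mathbb B_{d,p}$ in the definition of $\beta_j$. Above the threshold, one choice of $p$, $\mathcal B$, $q$, and a random $\theta$ therefore works for every $\alpha$ and $M$. Below it, Theorem~\ref{thm:low} persists when more pure-noise sensors are appended, so for a block of finite strength it also covers $n\ge m$.
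\end{remark}

\section{Examples}\label{sec:ex}

The following values are computed from the formulas above, not from simulations. In both examples, the observation noise is independent of the dynamics.

\subsection{A single damped mode}

Let $r=1$ and $K=\lambda$, and let $s=G\Theta$ be the signal-to-noise ratio of the whole array. Then $\Gamma_k=\lambda^ks/(1+s)$ for $k\ge1$, and the critical number of snapshots per sensor is
\begin{equation}\label{eq:single}
1+\frac1\varrho=1+\frac{1-|\lambda|^2}{2|\lambda|^2}\Bigl(1+\frac1s\Bigr)^2 .
\end{equation}
For $|\lambda|=1$, any ratio above one suffices. The excess is therefore the price of the damping that accompanies process noise, and it does not vanish as $s\to\infty$.

For $|\lambda|=0.9$ and $s=1$, Eq.~\eqref{eq:single} gives $1.47$. The one-lag filter $B_1=1$ needs $1+|\Gamma_1|^{-2}\approx5.94$. The latter value coincides with the outlier threshold of canonical correlation analysis for independent pairs with correlation $|\Gamma_1|$ \cite{BHPZ}.

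\subsection{Harmonics of a diffusing phase}

Consider the phase model $x_{t+1}=x_t+\gamma+\sigma\omega_t\pmod{2\pi}$ of a noisy limit cycle, with real standard normal $\omega_t$ and $\sigma>0$. The observables $g_l=e^{ilx}$, $1\le l\le r$, have $G=I$ and eigenvalues $\lambda_l=e^{il\gamma-l^2\sigma^2/2}$. If $a_l$ are the columns of $(I+\Theta^{-1})^{-1/2}$, then
\[
\Gamma_k=\sum_l\lambda_l^k\,a_la_l^*,\qquad k\ge1 .
\]

If $\Theta=I$, each harmonic is its own block, with critical ratio $2e^{l^2\sigma^2}-1$. For $\sigma^2=0.2$ and $r=5$, these ratios are about
\[
1.44,\quad3.45,\quad11.1,\quad48.1,\quad296 .
\]
For the linear Gaussian system with the same covariances, no method improves on them.

Now let the mode shapes overlap, so that the nonzero off-diagonal entries of $\Theta$ form a connected graph. Since the $\lambda_l$ are distinct and nonzero, the span of the $\Gamma_k$ contains each $a_la_l^*$. An invariant subspace must then contain $a_l$ or be orthogonal to it. A nontrivial one would make $(I+\Theta^{-1})^{-1}$, and hence $\Theta$, block diagonal after a permutation. So there is a single block.

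As $\Theta\to I$, its strength tends to the largest of the five separate strengths, by continuity of the spectral radius and the Cauchy--Schwarz inequality. An arbitrarily small fixed overlap thus lowers the critical ratio for the fifth harmonic from about $296$ to about $1.44$. The limit $m\to\infty$ is taken first, and we do not claim uniformity as the overlap vanishes.

\section{Discussion}\label{sec:disc}

\subsection{Relation to subspace identification and spiked models}

The last two steps of Algorithm~\ref{alg} are a realization from lagged covariances, as in \cite{HoKalman,TKY,Wanner}. The new part is the compression that precedes them. Using a trace-free matrix such as $\Pi$ to decorrelate errors is an idea of orthogonal approximate message passing \cite{MaPing}. The determinant argument in Lemma~\ref{lem:out} follows Tao \cite{Tao}.

It is known that correlated signals can lower each other's thresholds in multi-view spiked models \cite{KZ,Li,YSL,DHL}, where spectral methods derived from message passing play the role of $\cT_B$. In those models the views are given separately and there are no dynamics. Here the modes are mixed by an unknown matrix, their coupling comes from unknown temporal correlations, and the whole spectrum of a block is estimated consistently.

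Lemma~\ref{lem:row} uses the conditioned second-moment method; see \cite{PWBM}. Its sharpness comes from Lemma~\ref{lem:sdpi}. The general linear group is not amenable, so the Hunt--Stein theorem does not reduce the problem to the row space. Passing to the triangular group and then seeking a least favorable distribution is the strategy of Giri, Kiefer, and Stein \cite{GKS} for Hotelling's test. Lemma~\ref{lem:flat} provides such a distribution in our asymptotic setting.

\subsection{Scope of the results}

We have not treated the boundary $\varrho_j=\kappa$, rates of convergence, or a real or non-Gaussian matrix $E$. The converse is proved for Gaussian $z$. It shows that no better guarantee follows from second-order statistics alone, but a particular nonlinear system might be recovered earlier from higher moments.

The noise covariances used in Theorem~\ref{thm:low} can be very ill conditioned. Prior knowledge that the noise is nearly isotropic, as it is in the high-dimensional experiment of \cite{TKY}, changes the problem. For estimators invariant under a change of sensor basis, however, the conclusion of Theorem~\ref{thm:low}(b) holds for every $M$, since their law does not depend on $M$.

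\section{Conclusion}\label{sec:conc}

We determined how many snapshots per sensor stochastic Koopman analysis needs when the covariance of the observation noise is unknown. The critical ratio $1+1/\varrho$ belongs to a block of coupled modes rather than to a single mode. Row-space DMD recovers the whole spectrum of the block above this ratio, and for Gaussian systems no estimator recovers a nonzero eigenvalue of it below.

\appendix*
\section{Proofs of the lemmas}

\subsection{Proof of Lemma~\ref{lem:filter}}

We work in block $j$ and drop its index. For $\mathbf k=(k_1,\dots,k_\ell)$, let $B_{\mathbf k}=B_{k_1}\cdots B_{k_\ell}$, and define $\Gamma_{\mathbf k}$ likewise. Then
\[
\Phi_B^\ell(X)=\sum_{\mathbf k}B_{\mathbf k}^*X\Gamma_{\mathbf k},\qquad
\sum_{\mathbf k}\|B_{\mathbf k}\|_F^2=d,\qquad
\sum_{\mathbf k}\|\Gamma_{\mathbf k}\|_F^2=\tr\Phi_p^\ell(I)\le r\varrho_p^\ell .
\]
The Cauchy--Schwarz inequality gives $\|\Phi_B^\ell\|\le\sqrt{dr}\,\varrho_p^{\ell/2}$, so $\beta(B)^2\le\varrho_p$.

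The map $\Phi_p$ preserves the positive semidefinite cone. By the Perron--Frobenius theorem, $\Phi_p(X)=\varrho_pX$ for some nonzero $X\ge0$. Since $\tr(X\Gamma_k^*X\Gamma_k)\ge0$, the Rayleigh quotient at $X$ shows that $\varrho_{p+1}\ge\varrho_p$. Hence $\varrho_p\le\varrho$.

If $Xv=0$, then $\sum_kv^*\Gamma_k^*X\Gamma_kv=0$, so $\ker X$ is invariant under $\Gamma_k$ for $0<|k|\le p$. For $p\ge2$, minimality of the block gives $X>0$. Put $B_k=\varrho_p^{-1/2}X^{1/2}\Gamma_kX^{-1/2}$. Then $\sum_kB_k^*B_k=I$ and $\Phi_B(X^{1/2})=\varrho_p^{1/2}X^{1/2}$. If $d>r_j$, take the direct sum with any filter of size $d-r_j$.

\subsection{Proof of Lemma~\ref{lem:noise}}

In law, $\Pi_0=UDU^*$ with $U$ Haar unitary and $D$ deterministic. Both $\|D\|$ and $\tr D=-rm/(m-n)$ are $O(1)$.

(a) By conditioning, it suffices to prove the claim uniformly over deterministic unit vectors $a,b$. The quantity is an $O(1)$-Lipschitz function of $U$ in the Frobenius norm, so its variance is $O(1/m)$ \cite{Meckes}.

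For a permutation $\sigma$ of $\{1,\dots,\ell\}$, let $|\sigma|$ be $\ell$ minus its number of cycles, and let $\tr_\sigma$ be the product of traces along its cycles. The Weingarten formula \cite{CS} expresses the mean as
\[
\sum_{\sigma,\tau}\mathrm{Wg}(\sigma^{-1}\tau)\,\tr_\sigma(D,\dots,D)\,\tr_{\tau^{-1}\gamma}(S^{k_1},\dots,S^{k_{\ell-1}},b^*a),
\]
where $\gamma$ is a full cycle and $\mathrm{Wg}(\sigma)=O(m^{-\ell-|\sigma|})$. The trace containing $b^*a$ is $O(1)$, and every other trace is $O(m)$. Each term is thus $O(m^h)$, where
\[
h=\ell-1-|\sigma|-|\sigma^{-1}\tau|-|\tau^{-1}\gamma|\le0
\]
by the triangle inequality. If $\sigma$ has a fixed point, the factor $\tr D$ improves this bound by $1/m$. If $\tau^{-1}\gamma$ fixes some $i<\ell$, the term vanishes because $\tr S^{k_i}=0$. Otherwise $|\sigma|\ge\ell/2$ and $|\tau^{-1}\gamma|\ge(\ell-1)/2$, so $h<0$. Hence the mean tends to zero.

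(b) We use two published results. A family of matrices {\em converges strongly} if the normalized traces and the norms of all its $*$-polynomials converge to those of a family in a $C^*$-algebra with a faithful trace. By \cite{CM}, a strongly convergent deterministic family and a Haar unitary converge strongly together, almost surely, and their limits are free. By the Haagerup inequality for reduced free products \cite[Sec.~3]{DHR}, a linear combination $x$ of alternating words of length $L$, with letters from fixed finite orthonormal sets of centered elements, satisfies $\|x\|\le A(2L+1)\|x\|_2$. Here $A$ depends only on those sets.

Choose $D$ to commute with $S$, with its larger eigenvalue on $n-r$ consecutive Fourier modes. Then $(S,D)$ converges strongly. Hence $(S,\Pi_0)$ converges strongly to a free pair $(\mathsf s,\mathsf p)$, where $\mathsf s$ is a Haar unitary and $\mathsf p$ has mean $0$ and variance $c+(1-c)\kappa^2=\kappa$.

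The map $\cN_B^\ell$ is a $d\times d$ array of right multiplications by
\[
\sum_{\mathbf k}(B_{\mathbf k}^*)_{ii'}\,S^{k_1}\Pi_0\cdots S^{k_\ell}\Pi_0 .
\]
The limiting words are orthogonal, each with squared $2$-norm $\kappa^\ell$, and $\sum_{\mathbf k}\|B_{\mathbf k}\|_F^2=d$. So for each fixed $\ell\ge1$ we have $\|\cN_B^\ell\|\le A\ell\kappa^{\ell/2}$ w.h.p., with $A$ independent of $\ell$. Fix $\ell$ so that this is less than $\theta_0^\ell$. Submultiplicativity and the boundedness of $\|\cN_B\|$ give the claim for all powers at once.

\subsection{Proof of Lemma~\ref{lem:copy}}

Copies have norm $O_P(1)$. For the two limits it therefore suffices to treat the finite sums in the definition and then let $\epsilon\to0$. Expand $V\bar Z^*$ and $VS^kV'^*$. Noise words end in $\Pi_0$ and $k\ne0$, so any two consecutive factors $\Pi_0$ are separated by a nonzero shift. Every term containing $\Pi_0$ is thus $o_P(1)$ by Lemma~\ref{lem:noise}(a). The remaining terms are $X\bar Z\bar Z^*$ and $X\bar ZS^k\bar Z^*X'^*$, which have the stated limits.

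Right multiplication by $S^k\Pi_0$ turns both the identity and any noise word into a noise word. So $VS^k\Pi_0$ is a copy with loading $0$.

Finally, let $W=\bar Z(I-\Pi_0)$. This is a copy with loading $I$, so $W\bar Z^*=I+o_P(1)$. The difference $P-P_0$ is the projection onto the rows of $\bar Z(I-P_0)$, and $I-\Pi_0=\frac m{m-n}(I-P_0)$. Hence, w.h.p.,
\begin{equation}\label{eq:split}
\Pi=\Pi_0+W^*(W\bar Z^*)^{-1}W .
\end{equation}
It follows that $VS^k\Pi=VS^k\Pi_0+(X\Gamma_k+o_P(1))W$, which is a copy with loading $X\Gamma_k$.

\subsection{Proof of Lemma~\ref{lem:out}}

We drop the index $B$ from $\cT$ and $\cN$. By Eq.~\eqref{eq:split}, $\cT=\cN+\cU\cW$, where
\[
\cU(X)=XW,\qquad\cW(V)=\sum_kB_k^*VS^kW^*(W\bar Z^*)^{-1}.
\]
These maps have norm at most $A$ w.h.p. By Lemma~\ref{lem:copy}, $\cW\cU=\Phi_B+o_P(1)$, and $\cW\cN^\ell\cU=o_P(1)$ for each $\ell\ge1$. Apply Lemma~\ref{lem:noise}(b) with $\sqrt\kappa<\theta_0<\theta$. The Neumann series gives
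\[
\sup_{|\mu|\ge\theta}\bigl\|\cW(\mu-\cN)^{-1}\cU-\Phi_B/\mu\bigr\|=o_P(1).
\]
Since $\det(\mu-\cT)=\det(\mu-\cN)\det(I-\cW(\mu-\cN)^{-1}\cU)$, Rouch\'e's theorem shows that $\dim\cE_B=\dim\cX_B$ w.h.p. By the Woodbury identity, $\|(\mu-\cT)^{-1}\|\le A$ w.h.p.\ on the boundary of an annulus $\theta<|\mu|<\theta_1$, where $\theta_1$ is a large constant.

On $\cX_B$, define
\[
\cL=\sum_{\ell\ge0}\cN^\ell\,\cU\,\Phi_B^{-\ell}.
\]
W.h.p.\ its terms are bounded by $A(\theta_0/\theta)^\ell$. Thus $\cL X$ is a copy with loading $X$, and $\cW\cL=\Phi_B+o_P(1)$. Also $\cN\cL=(\cL-\cU)\Phi_B$. Therefore $\cT\cL=\cL\Phi_B+o_P(1)$, and
\[
(\mu-\cT)^{-1}\cL=\cL(\mu-\Phi_B)^{-1}+o_P(1)
\]
uniformly on the boundary of the annulus. Integrating shows that the spectral projection $\mathcal Q$ onto $\cE_B$ satisfies $\mathcal Q\cL=\cL+o_P(1)$.

Let $X_1,X_2,\dots$ be a fixed basis of $\cX_B$. The elements $V_i=\mathcal Q\cL X_i$ of $\cE_B$ are copies with loadings $X_i$, and they have norm at most $A$ w.h.p. Since $V_i\bar Z^*=X_i+o_P(1)$ and $\|\bar Z\|\to1$, their Gram matrix is w.h.p.\ bounded below by a positive multiple of $I$. They therefore form a basis of $\cE_B$. Any orthonormal basis is obtained from it by a matrix that is w.h.p.\ bounded with bounded inverse, which proves the lemma.

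\subsection{Proof of Lemma~\ref{lem:sdpi}}

Since $\int F=I$, the Cauchy--Schwarz inequality gives $\|\Psi(\phi)\|\le\sup_\nu\|\phi(\nu)\|$. For the Frobenius inner products, $\Psi^*(X)=F^{1/2}XF^{1/2}$, and Parseval's identity gives
\begin{equation}\label{eq:pars}
\Psi\Psi^*(X)=\int FXF=X+\Phi(X),
\end{equation}
with $\Phi$ as in Eq.~\eqref{eq:Phi}. So $\Psi$ has norm at most $1$ on $L^\infty$ and at most $(1+\varrho)^{1/2}$ on $L^2$. The Riesz--Thorin theorem for matrix-valued $L^p$ spaces \cite{PX} bounds its norm on $L^{2k}$ by $(1+\varrho)^{1/(2k)}$. That is,
\[
\tr\bigl(\Psi(\phi)\Psi(\phi)^*\bigr)^k\le(1+\varrho)\int\tr(\phi\phi^*)^k .
\]
Divide by $k$ and sum.

\subsection{Proof of Lemma~\ref{lem:row}}

{\em Reduction to independent frequencies.} The block Toeplitz covariance of $Z$ and the block circulant covariance with entries $\sum_l\Gamma_{t-t'+lm}$ differ by $O(1)$ in Frobenius norm, by exponential decay. Both have spectrum between the extreme eigenvalues of $F$. The two Gaussian laws thus have bounded divergence, and it suffices to treat the circulant one. The discrete Fourier transform preserves the uniform law on planes. We may therefore take the columns of $Z$ to be $z_t=F_t^{1/2}\xi_t$, where $F_t=F(2\pi t/m)$ and the $\xi_t$ are i.i.d.\ standard Gaussian.

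Let $\cG$ be the event that $\|\sum_{t<t'}(\xi_t\xi_t^*-I)\|\le m^{2/3}$ for all $t'\le m$. It holds w.h.p.\ by Kolmogorov's inequality. Summation by parts shows that, uniformly on $\cG$, replacing $\xi_t\xi_t^*$ by $I$ changes any average with fixed smooth weights by $o(1)$. In particular, $ZZ^*/m=I+o(1)$ on $\cG$.

{\em The second moment.} Let $\psi_\cG$ be the density of the law of $\row Z$ restricted to $\cG$. The corresponding density $\bar\psi_\cG$ of $\row Y$ is the average of $\psi_\cG$ over the $r$-planes in a given $n$-plane. By the Cauchy--Schwarz inequality, it suffices to show that $\E\bar\psi_\cG^2=O(1)$ under the uniform law.

The matrix $\Omega$ of inner products between two independent uniform $r$-frames in $\C^N$ has density $\zeta_Ne^{-(N-2r)\cJ(\Omega)}$ on $\{\|\Omega\|<1\}$ \cite{Collins}. The constant $\zeta_N$ increases with $N$ and is $O(N^{r^2})$. Compare two independent uniform $r$-planes inside one uniform $n$-plane with two independent uniform $r$-planes in $\C^m$. Both laws are unitarily invariant, so they are determined by the principal angles. Their likelihood ratio is thus $(\zeta_n/\zeta_m)e^{(m-n)\cJ(\Omega)}$. Consequently
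\begin{equation}\label{eq:second}
\E\bar\psi_\cG^2\le\E\bigl[\mathbf 1_{\cG\cap\cG'}\,e^{(m-n)\cJ(\Omega)}\bigr],\qquad
\Omega=(ZZ^*)^{-1/2}ZZ'^*(Z'Z'^*)^{-1/2},
\end{equation}
where primes denote an independent replica. The hypothesis $\varrho<\kappa$ is equivalent to $(1-c)(1+\varrho)<1$. We split Eq.~\eqref{eq:second} into three ranges of $\cJ(\Omega)$.

{\em Small overlaps.} Fix $\delta>0$ with $(1-c)(1+\varrho)<1-\delta$, and let $\Delta=ZZ'^*/\sqrt m$. On $\cG\cap\cG'\cap\{\cJ\le\delta\}$ we have $m\cJ(\Omega)\le(1+o(1))\|\Delta\|_F^2/(1-\delta)$. Given $Z$ in $\cG$, the matrix $\Delta$ is Gaussian. For $\|X\|_F=1$, the conditional variance of $\tr(X^*\Delta)$ is
\[
\frac1m\sum_tz_t^*XF_tX^*z_t=\int\tr(X^*FXF)+o(1)\le1+\varrho+o(1)
\]
by Eq.~\eqref{eq:pars}. This range therefore contributes at most $[1-(1-c)(1+\varrho)/(1-\delta)]^{-r^2}+o(1)$.

{\em Large overlaps.} On $\cG$, the density of $Z$ with respect to the standard Gaussian law is at most $e^{Am}$, because $F$ is bounded above and below. Under the standard Gaussian law, $\Omega$ has density $\zeta_me^{-(m-2r)\cJ}$. The range $\cJ>s_0$ thus contributes $O(\zeta_me^{2Am-(n-2r)s_0})$. This tends to zero for a fixed $s_0>2A/c$.

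{\em Intermediate overlaps.} It remains to prove that, for each fixed $s>0$,
\begin{equation}\label{eq:ld}
\Pr\bigl[\cG\cap\cG'\cap\{\cJ(\Omega)\ge s\}\bigr]\le\exp\Bigl(-\frac{ms}{1+\varrho}+o(m)\Bigr).
\end{equation}
Indeed, we can cover $[\delta,s_0]$ by finitely many intervals $[s,(1+\epsilon)s]$ with $(1+\epsilon)(1-c)(1+\varrho)<1$, and each then contributes $o(1)$.

Split the frequencies into $b$ equal arcs. On each arc, form the empirical second-moment matrix of the vectors $(\xi_t,\xi_t')\in\C^{2r}$. By Cram\'er's theorem, these $b$ matrices satisfy a large deviation principle at speed $m$. Its good rate function is the average over the arcs of $\tr\Sigma-2r-\log\det\Sigma$. When the diagonal blocks of $\Sigma$ equal $I$ and its off-diagonal block is $\phi$, this expression is $\cJ(\phi)$.

On $\cG\cap\cG'$, the diagonal blocks tend to $I$ uniformly. Regard the off-diagonal blocks as a step function $\phi$. Since $F^{1/2}$ is Lipschitz, $\|\Omega-\Psi(\phi)\|\le A/b$ on this event for large $m$, with $A$ independent of $b$. The large deviation upper bound now shows that the probability in Eq.~\eqref{eq:ld} decays at a rate of at least
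\[
\inf\Bigl\{\int\cJ(\phi):\operatorname{dist}\bigl(\Psi(\phi),\{\cJ\ge s\}\bigr)\le A/b\Bigr\}.
\]
For $s'<s$, the compact set $\{\cJ\le s'\}$ is at positive distance from $\{\cJ\ge s\}$. For large $b$, the constraint therefore forces $\cJ(\Psi(\phi))>s'$. By Lemma~\ref{lem:sdpi}, the infimum is then at least $s'/(1+\varrho)$. Letting $s'\to s$ proves Eq.~\eqref{eq:ld}.

\subsection{Proof of Lemma~\ref{lem:flat}}

Column $i$ of $uT$ is $u_iT_{ii}+\sum_{l>i}u_lT_{li}$. Condition on $T_{ii}$ and on the columns of $u$ and $T$ with index greater than $i$. This determines all later columns of $uT$, and column $i$ is then Gaussian with covariance
\[
\Sigma_i=v_iT_{ii}^2I+\sum_{l>i}u_lu_l^* .
\]
The variances telescope to $v_i(m-i+1)+\sum_{l>i}v_l=1$, so $\E\Sigma_i=I$.

Apply the chain rule in the order $i=n,\dots,1$, together with the convexity of divergence. The divergence of the law of $uT$ from the standard Gaussian law is at most $\sum_i\E[\tr\Sigma_i-r-\log\det\Sigma_i]$. We have $x-1-\log x\le(x-1)^2/x$ and $\Sigma_i\ge v_iT_{ii}^2I$. The two summands of $\Sigma_i$ are independent, so the $i$th term is at most
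\[
\E\frac{\|\Sigma_i-I\|_F^2}{v_iT_{ii}^2}
=rv_i\,\frac{m-i+1}{m-i}+\frac{r^2\sum_{l>i}v_l^2}{v_i(m-i)} .
\]
Since $v_l\le1/(m-n)$, $\sum_{l>i}v_l\le1$, and $v_i(m-i)\ge1-n/m$, this is $O(1/m)$ uniformly in $i$. The total divergence is bounded, and contiguity follows.

\end{document}
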